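# The Worst-Case Value of Problem Information in Scenario Reduction for Two-stage Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much a scenario reduction method can gain from knowing the objective and constraints. We fix any data set of $n$ points in $\mathbb R^d$ and any norm, and measure decision regret in the worst case over problems whose cost is convex and 1-Lipschitz in the uncertainty. We show that a convex optimization problem of polynomial size bounds this regret from below for every problem-dependent method, and that the bound is nearly attained without knowing the problem. A single set of $O_\eta(dm\log^3 n)$ weighted data points comes within a factor $2+\eta$ of the best problem-dependent guarantee for $m$ scenarios. In every dimension, $O(m\log^3 n)$ cluster means come within a factor $O(\log^3 n)$. Additionally, we construct data sets, with polyhedral norms, on which a factor of order $\log n/\log\log n$ is unavoidable after any polylogarithmic increase in the number of scenarios.

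**Key words:** scenario reduction, two-stage stochastic optimization, lower bounds, convex relaxation

## 1. Introduction

One set of historical observations often feeds many decision models. For instance, a utility may use the same demand records to plan capacity, buy fuel and schedule maintenance. When the records are too numerous, it can compress them once, or compress them separately for each model. We ask how much better the second option can be.

Each such model has the form

$$v(\mathbb P)=\min_{z\in\mathcal Z}\ \mathbb E_{\mathbb P}[c(z;\xi)],\tag{1}$$

where $\mathbb P$ is uniform on the data $\xi^1,\dots,\xi^n\in\mathbb R^d$. In a two-stage linear problem with fixed recourse,

$$c(z;\xi)=c_1'z+\min\{c_2'y:\ y\ge0,\ A(\xi)z+Wy\ge b(\xi)\},\tag{2}$$

with $A(\cdot)$ and $b(\cdot)$ affine. If $\mathcal Z$ is compact and this cost is finite, then it is convex and uniformly Lipschitz in $\xi$. Scenario reduction replaces $\mathbb P$ by a distribution $\mathbb Q$ on $m$ points. Its regret is the suboptimality in (1) of the decision obtained from $\mathbb Q$.

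Bertsimas and Mundru (2023) choose $\mathbb Q$ using $c$ and $\mathcal Z$, and allow scenarios outside the data. They prove that one scenario suffices for certain quadratic costs, and report gains over cost-agnostic Wasserstein reduction. Their work raises two questions. How small a regret can any problem-dependent method guarantee on a given data set? And how much of that guarantee requires knowledge of the problem? We answer both, up to polylogarithmic factors in the regret and in the number of scenarios.

### 1.1. Contributions

Fix the data and a norm, and consider all problems whose cost is convex and 1-Lipschitz in $\xi$, with any number of decision variables. Let $\rho_{\rm dep}(m)$ be the best worst-case regret when the $m$ scenarios and their probabilities may depend on the problem. Let $\rho_{\rm ag}(m)$ be the same quantity when they may not. Our contributions are as follows.

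1. We define a quantity $\theta(m)$ by a convex optimization problem with $O(n^2)$ variables. For every data set and every $s>m$, we prove $\rho_{\rm dep}(m)\ge(1-m/s)\theta(s)$, using a problem of form (2) with $n$ first-stage variables. We prove a similar worst-case bound for the divergence of Bertsimas and Mundru.

2. We round this relaxation in two ways, neither of which uses the cost. For every data set with $n\ge2$, every norm and every $\eta\in(0,1]$, we obtain
$$\rho_{\rm ag}(C_\eta\, dm\ln^3n)\le(2+\eta)\,\rho_{\rm dep}(m),\qquad \rho_{\rm ag}(Cm\ln^3n)\le C\ln^3n\cdot\rho_{\rm dep}(m).\tag{3}$$

3. We show that for general norms the constant factor of the first bound cannot be combined with the budget of the second. With a polylogarithmic increase in the budget, a factor of order $\ln n/\ln\ln n$ can be necessary.

4. We give planar data sets on which Wasserstein reduction has worst-case regret $\Omega(n)$ times that of the best cost-agnostic reduction of the same size. Thus, outperforming Wasserstein reduction need not require problem information.

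These results hold for each data set, but are worst-case over problems. On a particular problem, knowing the cost may help much more.

### 1.2. Related Work

Dupačová et al. (2003) develop scenario reduction based on transportation distances, and Rujeerapaiboon et al. (2022) bound the Wasserstein error for the worst data set in the unit ball. Theorems 3 and 4 of Bertsimas and Mundru (2023) give analogous upper bounds, in terms of $(n-m)/(n-1)$, for their divergence. Our bounds differ in that they concern the given data set and the regret of the resulting decision.

Henrion and Römisch (2022) formulate problem-based scenario generation as a semi-infinite problem. More recently, Peyrousset and Tran (2026) prove stability for problem-dependent transportation costs under a domination condition. Werner et al. (2026) show that the one-sided divergence selects the best single data point. To our knowledge, earlier work gives neither a lower bound of our type for every data set nor a comparison such as (3).

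Our first rounding is related to the recovery of convex functions from samples. Bonito et al. (2026) show that the optimal $L_1$ error for Lipschitz convex functions on the cube has order $m^{-2/d}$. They work with Lebesgue measure, whereas we compete with a lower bound specific to an arbitrary empirical measure.

We borrow several tools. Our relaxation combines the barycentric transport cost of Gozlan et al. (2017) with the usual $k$-median constraint, and resembles the self-representation model of Esser et al. (2012). Lemma 3 is $k$-median rounding in the style of Lin and Vitter (1992) and Young (2000). Section 4.2 uses Maurey's sampling method (Pisier 1981) and a minimax step modeled on Nikishin–Maurey factorization (Maurey 1974). Section 4.3 uses the entropy method for random walks, as in Benjamini et al. (2015).

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, a prime for transposition, and $p(S)=\sum_{i\in S}p_i$. The norm $\|\cdot\|$ is arbitrary and has dual $\|\cdot\|_*$. Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $\mathbb R^d$, and $\mathcal A$ the set of affine functions in $\mathcal F$. A *support* of $f\in\mathcal F$ at $\xi$ is a function $\ell\in\mathcal A$ with $\ell\le f$ and $\ell(\xi)=f(\xi)$. One always exists.

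We abbreviate $\mathbb E_{\mathbb Q}[f]$ by $\mathbb Qf$. The set $\mathcal P_m$ consists of the distributions on at most $m$ points of $\mathbb R^d$. The letter $C$ denotes absolute constants, and $C_\eta$ constants that depend only on $\eta$.

### 1.4. Structure of the paper

Section 2 defines the performance measures. Section 3 proves the lower bounds, and Section 4 presents the two cost-agnostic methods. Section 5 contains the examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Regret and divergence

**Definition 1.** A problem $(c,\mathcal Z)$ is *admissible* if $\mathcal Z$ is nonempty and compact, $c$ is continuous in $z$, and $c(z;\cdot)\in\mathcal F$ for all $z\in\mathcal Z$. The regret of a decision $z$ is $\mathbb Pc(z;\cdot)-v(\mathbb P)$. Let $\mathrm{Reg}(\mathbb Q|c,\mathcal Z)$ be the largest regret of a decision that is optimal under $\mathbb Q$. With suprema over admissible problems, set

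$$\rho_{\rm dep}(m)=\sup_{c,\mathcal Z}\inf_{\mathbb Q\in\mathcal P_m}\mathrm{Reg}(\mathbb Q|c,\mathcal Z),\qquad \rho_{\rm ag}(m)=\inf_{\mathbb Q\in\mathcal P_m}\sup_{c,\mathcal Z}\mathrm{Reg}(\mathbb Q|c,\mathcal Z).$$

**Definition 2** (Bertsimas and Mundru 2023). Let $z^*(\xi)$ be any minimizer of $c(\cdot;\xi)$. For $\mathbb Q$ with scenarios $\zeta^t$, the problem-dependent divergence is

$$\mathcal D^2(\mathbb Q,\mathbb P|c,\mathcal Z)=\min_\pi\sum_{j,t}\pi_{jt}\big[c(z^*(\zeta^t);\xi^j)-c(z^*(\xi^j);\xi^j)\big],$$

where $\pi$ ranges over transportation plans between $\mathbb P$ and $\mathbb Q$. Their symmetrized version satisfies $\mathcal D_S^2\ge\mathcal D^2/2$.

### 2.2. Cost-agnostic reduction

Define

$$\Delta(\mathbb Q)=\sup_{f,h\in\mathcal F}\big\{\mathbb P(h-f)-\mathbb Q(h-f)\big\}.$$

A *centroid distribution* puts mass $q_t$ at $\sum_i\nu_{ti}\xi^i$, where the $\nu_t$ are probability vectors with $\sum_tq_t\nu_t=e/n$. The cluster means of a partition, weighted by cluster size, are an example. For a centroid distribution, Jensen's inequality gives $\Delta(\mathbb Q)=\sup_{h\in\mathcal F}(\mathbb Ph-\mathbb Qh)$.

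**Lemma 1.** *Let $\mathbb Q\in\mathcal P_m$.*

*(a) The supremum of $\mathrm{Reg}(\mathbb Q|c,\mathcal Z)$ over admissible problems equals $\Delta(\mathbb Q)$.*

*(b) Some centroid distribution $\bar{\mathbb Q}\in\mathcal P_m$ satisfies $\Delta(\bar{\mathbb Q})\le\Delta(\mathbb Q)$.*

*Proof.* (a) Let $h$ and $f$ be the costs of decisions optimal under $\mathbb Q$ and $\mathbb P$, respectively. Then $\mathbb Q(h-f)\le0$, so the regret $\mathbb P(h-f)$ is at most $\Delta(\mathbb Q)$. Conversely, given $f,h\in\mathcal F$, take $\mathcal Z=[0,1]$ and $c(z;\cdot)=(1-z)f+z(h-\mathbb Q(h-f))$. The decision $z=1$ is optimal under $\mathbb Q$ and has regret at least $\mathbb P(h-f)-\mathbb Q(h-f)$.

(b) This is a finite case of the duality in Gozlan et al. (2017). Let $\mathbb Q$ put mass $q_t>0$ at $\zeta^t$. Let the plan $\pi$ minimize $\sum_t\|\sum_i\pi_{it}(\zeta^t-\xi^i)\|$, with value $b$. Define $\bar{\mathbb Q}$ by $\nu_{ti}=\pi_{it}/q_t$, so that $|\mathbb Qh-\bar{\mathbb Q}h|\le b$ for all $h\in\mathcal F$.

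The minimax theorem and transportation duality give $a_t,\alpha_t,\beta_i$ with

$$\|a_t\|_*\le1,\qquad \alpha_t-\beta_i\le a_t'(\zeta^t-\xi^i),\qquad b=\sum_tq_t\alpha_t-\frac1n\sum_i\beta_i.$$

The function $f(\xi)=\max_t\{\alpha_t+a_t'(\xi-\zeta^t)\}$ satisfies $f(\zeta^t)\ge\alpha_t$ and $f(\xi^i)\le\beta_i$. Hence $b\le\mathbb Qf-\mathbb Pf$, and $\mathbb Ph-\bar{\mathbb Q}h\le\mathbb Ph-\mathbb Qh+b\le\Delta(\mathbb Q)$. □

## 3. Lower Bounds for Problem-Dependent Scenario Reduction

In this section, we define the relaxation and use its dual to construct hard problems for the given data.

### 3.1. A convex relaxation

For real $m\ge1$, let

$$\mathcal K_m=\Big\{K\in\mathbb R_+^{n\times n}:\ \sum_iK_{ij}=1\ \ \forall j,\quad \sum_i\max_jK_{ij}\le m\Big\}.$$

**Definition 3.** The *barycentric bound* of the data is

$$\theta(m)=\min\Big\{\frac1n\sum_i\Big\|\xi^i-\sum_jK_{ij}\xi^j\Big\|:\ K\in\mathcal K_m,\ Ke=e\Big\}.\tag{4}$$

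The matrix $ee'/n$ is feasible. For the Euclidean norm, (4) is a second-order cone problem. Its value is small when each point is close to an average of many points, even if those points are individually far away.

**Lemma 2.** *There exist $\ell_1,\dots,\ell_n\in\mathcal A$ such that*

$$\sum_j\Big[\ell_j(\xi^j)-\sum_iK_{ij}\ell_i(\xi^j)\Big]\ge n\theta(m)\qquad\forall K\in\mathcal K_m.\tag{5}$$

*Proof.* By the minimax theorem, there are vectors $a_i$ with $\|a_i\|_*\le1$ such that $\sum_ia_i'(\xi^i-\sum_jK_{ij}\xi^j)\ge n\theta(m)$ for all $K$ feasible in (4). Since $\mathcal K_m$ is a polytope, linear optimization duality gives multipliers $b_i$ for the constraint $Ke=e$ with

$$\sum_ia_i'\Big(\xi^i-\sum_jK_{ij}\xi^j\Big)+\sum_ib_i\Big(1-\sum_jK_{ij}\Big)\ge n\theta(m)\qquad\forall K\in\mathcal K_m.$$

Set $\ell_i(\xi)=a_i'\xi+b_i$. □

### 3.2. The divergence

**Theorem 1.** *For every data set and integer $m\ge1$, there is an admissible problem, with cost linear in $z$ and affine in $\xi$, such that $\mathcal D^2(\mathbb Q,\mathbb P|c,\mathcal Z)\ge\theta(m)$ for all $\mathbb Q\in\mathcal P_m$.*

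*Proof.* Let $\mathcal Z$ be the unit simplex in $\mathbb R^n$ and $c(z;\xi)=-\sum_iz_i\ell_i(\xi)$, with $\ell_i$ from Lemma 2. Given $\mathbb Q$, let column $j$ of $K$ be the decision among the $z^*(\zeta^t)$ that is cheapest at $\xi^j$. Then $K\in\mathcal K_m$, since $\sum_i\max_jK_{ij}\le\sum_te'z^*(\zeta^t)\le m$. Also, $c(z^*(\xi^j);\xi^j)\le-\ell_j(\xi^j)$. Thus $n\mathcal D^2$ is at least the left side of (5). □

### 3.3. The regret

A large divergence need not imply a poor decision, so the regret requires a different construction.

**Theorem 2.** *For every data set, integer $m\ge1$ and real $s>m$, there is an admissible problem of form (2), with $\mathcal Z=[0,1]^n$ and $O(n)$ second-stage variables and constraints, with the following property. For every $\mathbb Q\in\mathcal P_m$, every decision optimal under $\mathbb Q$ has regret at least $(1-m/s)\theta(s)$.*

*Proof.* Assume $\theta(s)>0$, and take $\ell_i$ from Lemma 2 with budget $s$. For $y\ge0$ with $e'y=s$, define the CVaR-type function

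$$f_y(\xi)=\max\Big\{\sum_iw_i\ell_i(\xi):0\le w\le y,\ e'w=1\Big\}=\min_\beta\Big\{\beta+\sum_iy_i(\ell_i(\xi)-\beta)_+\Big\}.\tag{6}$$

It belongs to $\mathcal F$. It is continuous in $y$, because the minimum is attained at one of the values $\ell_i(\xi)$.

Let $u_i(y)=(\ell_i(\xi^i)-f_y(\xi^i))_+$. The maximizers $w$ at the $n$ data points form the columns of a matrix in $\mathcal K_s$, so (5) gives $e'u(y)\ge n\theta(s)>0$. By Brouwer's theorem, we can choose $y$ with

$$y=s\,u(y)/e'u(y).\tag{7}$$

Write $f=f_y$ and $u=u(y)$, and let $g_i$ be a support of $f$ at $\xi^i$. For $\epsilon\in(0,1)$, define

$$c(z;\xi)=-\frac\epsilon n u'z+\max\Big\{f(\xi),\ \max_i\big[(1-z_i)g_i(\xi)+z_i\ell_i(\xi)\big]\Big\}.$$

This cost is admissible, and the second expression in (6) puts it in form (2) with the stated size. We have $c(0;\cdot)=f$, and at $\xi^i$ the outer maximum is at least $f(\xi^i)+z_iu_i$. Hence the regret of $z$ is at least $(1-\epsilon)u'z/n$.

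For any $\zeta\in\mathbb R^d$, the set $\{i:\ell_i(\zeta)>f(\zeta)\}$ has $y$-weight less than one. Otherwise, a feasible $w$ in (6) supported on this set would have value above $f(\zeta)$. Given $\mathbb Q\in\mathcal P_m$, let $H$ be the union of these sets over its scenarios. Then $y(H)\le m'$, where $m'$ is the largest subset sum of $y$ that is less than $m$.

For $i\notin H$, the $i$th affine piece is at most $f$ at every scenario, whatever the value of $z_i$. Every decision optimal under $\mathbb Q$ therefore has $z_i=1$ whenever $i\notin H$ and $u_i>0$. By (7),

$$u'z\ge(1-m'/s)\,e'u\ge(1-m'/s)\,n\theta(s).$$

It remains to choose $\epsilon$, independently of $\mathbb Q$, so that $(1-\epsilon)(s-m')\ge s-m$. □

## 4. Cost-Agnostic Optimization Approach

In this section, we round an optimal solution $K$ of (4). Write $\theta=\theta(m)$ and $\kappa_i=\|\xi^i-\sum_jK_{ij}\xi^j\|$, so that $e'\kappa=n\theta$. Fix $\lambda$ with $\lambda_i\ge\max_jK_{ij}$ and $e'\lambda=m$.

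### 4.1. Rounding framework

Let $f\in\mathcal F$ have supports $\ell_i^f$ at the points $\xi^i$. Since $K$ is doubly stochastic, for every integer $r\ge1$,

$$\sum_{i,j}(K^r)_{ij}(f-\ell_i^f)(\xi^j)=\sum_i\Big[\ell^f_i(\xi^i)-\ell^f_i\Big(\sum_j(K^r)_{ij}\xi^j\Big)\Big]\le rn\theta.\tag{8}$$

The inequality follows from $I-K^r=\sum_{t=0}^{r-1}K^t(I-K)$ and the triangle inequality. In particular, the vector

$$\phi(f)_j=\sum_iK_{ij}(f-\ell_i^f)(\xi^j)$$

is nonnegative and satisfies $e'\phi(f)\le n\theta$.

**Lemma 3.** *Let $k=\lceil m\ln 2n\rceil$. There is a random map $\sigma:[n]\to[n]$, with at most $n^{3k}$ possible realizations, such that each realization takes at most $k$ values and $\Pr(\sigma(j)=i)\le2K_{ij}$ for all $i,j$.*

*Proof.* Repeatedly draw $i$ with probability $\lambda_i/m$ and then $U$ uniformly from $[0,\lambda_i]$. The draw *captures* every $j$ with $K_{ij}>U$. A draw selects $i$ and captures $j$ with probability $K_{ij}/m$. Thus the first draw that captures $j$ has index $i$ with probability $K_{ij}$. Let $\sigma(j)$ be this index.

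All points are captured within $k$ draws with probability at least $1-n\exp(-k/m)\ge1/2$. Condition on this event. For $n\ge2$, each draw has at most $n(n+1)\le n^3$ possible pairs of index and captured set. The case $n=1$ is trivial. □

Consequently,

$$\mathbb E\big[(f-\ell^f_{\sigma(j)})(\xi^j)\big]\le2\phi(f)_j\qquad\forall j.\tag{9}$$

**Remark 1.** For an admissible cost affine in $\xi$, apply (9) with $f=-\min_zc(z;\cdot)$ and $\ell_i^f=-c(z^*(\xi^i);\cdot)$. This shows that $k$ data points achieve $\mathcal D^2\le2\theta(m)$, so Theorem 1 is nearly tight for such costs on every data set.

### 4.2. A constant-factor algorithm

**Theorem 3.** *For $n\ge2$, $m\ge1$ and $\eta\in(0,1]$, there is a distribution $\mathbb Q$ on at most $C_\eta\,dm\ln^3n$ data points with $\Delta(\mathbb Q)\le(2+\eta)\theta(m)$.*

We may assume $m\le n$. Set $\epsilon=\eta/6$. In this subsection, each function in $\mathcal F$ comes with a choice of supports at the data points, and convex combinations act on the supports as well. We identify a function with its vector of values on the data. Define

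$$\chi(f)=K\phi(f)+\frac{n\theta}{m}\lambda,\qquad \Phi(f,h)=(1+\epsilon)\phi(h)+(Kf+\kappa-f)+\epsilon\chi(f).$$

Convexity and the Lipschitz property give $Kf+\kappa\ge f$. Hence $\Phi$ is nonnegative, is affine in $(f,h)$, and satisfies

$$e'\Phi(f,h)\le(2+3\epsilon)n\theta.\tag{10}$$

We seek a small set $T$ such that $h\le f$ on $T$ forces $h-f\le\Phi$ on average. The next lemma reduces this to testing a limited number of sets.

**Lemma 4.** *There is a family $\mathcal R$ of subsets of $[n]$, with $\ln|\mathcal R|\le C_\eta\,dm\ln^2n$, with the following property. For all $f,h\in\mathcal F$ there is a random set $R\in\mathcal R$ such that, for every $j$,*

$$h_j\le f_j\ \Rightarrow\ \Pr(j\in R)\le0.03,\qquad h_j-f_j>\Phi(f,h)_j\ \Rightarrow\ \Pr(j\in R)\ge0.97.$$

*Proof.* First, we approximate $h$ from below. Draw $k_1=\lceil10m/\epsilon\rceil$ indices independently from $\lambda/m$, and let $H_j$ be the maximum of $\ell_i^h(\xi^j)$ over the drawn indices $i$. By Markov's inequality, the indices with $(h-\ell_i^h)(\xi^j)\le(1+\epsilon)\phi(h)_j$ have weight at least $\epsilon/2$ in column $j$ of $K$. Each draw hits one of them with probability at least $\epsilon/(2m)$. So for each $j$, with probability at least $0.99$,

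$$h_j-(1+\epsilon)\phi(h)_j\le H_j\le h_j.\tag{11}$$

Next, we approximate $f$ from above. Take $\sigma$ from Lemma 3 and set

$$g_j=\ell^f_{\sigma(j)}(\xi^j),\qquad r=f-g\ge0,\qquad \mu=Kr,\qquad b=(e'r)\lambda/m.$$

By (9), $\mathbb E(\mu_j+b_j)\le2\chi(f)_j$. Thus $\mu_j+b_j\le200\chi(f)_j$ with probability at least $0.99$.

Let $\gamma=\epsilon/400$ and $k_2=\lceil100m/\gamma^2\rceil$. Draw $k_2$ columns of $K$ independently, with probabilities proportional to $r$, and let $Y$ be their average multiplied by $e'r$. If $r=0$, use arbitrary columns. Given $\sigma$, the entry $Y_j$ has mean $\mu_j$. Since all entries in row $j$ of $K$ are at most $\lambda_j$,

$$\operatorname{Var}(Y_j)\le\frac{(e'r)\lambda_j\mu_j}{k_2}=\frac{mb_j\mu_j}{k_2}\le\frac{m(\mu_j+b_j)^2}{4k_2}.$$

By Chebyshev's inequality, $|Y_j-\mu_j|\le\gamma(\mu_j+b_j)/2$ with probability at least $0.99$. Set $F=Kg+\kappa+(1+\gamma)Y+\gamma b$. Then

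$$F-Kf-\kappa=(1+\gamma)(Y-\mu)+\gamma(\mu+b).$$

So for each $j$, with probability at least $0.98$,

$$f_j\le(Kf+\kappa)_j\le F_j\le(Kf+\kappa)_j+\epsilon\chi(f)_j.\tag{12}$$

By (11) and (12), the set $R=\{j:H_j>F_j\}$ has both required properties.

Finally, we count the sets that can arise, over all $f$ and $h$. There are at most $n^{3k+k_2}$ choices of $\sigma$ and the sampled columns. Fix one. Then $F$ is linear in the coefficients of at most $k$ affine functions and in three scalars, which multiply $\kappa$, $\lambda$ and the sum of the sampled columns.

Thus $R$ is determined by which of $nk_1$ fixed linear forms are positive, where the forms have $D=(d+1)(k+k_1)+3$ variables. By the Sauer–Shelah lemma for halfspaces, there are at most $(nk_1+1)^D$ such patterns. Taking logarithms gives the claim. □

For $T\subseteq[n]$, define the convex set

$$V(T)=\{h-f-\Phi(f,h):\ f,h\in\mathcal F,\ h_j\le f_j\ \ \forall j\in T\}.$$

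Let $L=\lceil\log_2(n/\epsilon)\rceil$. Let $N$ be an integer with $8\ln(2L|\mathcal R|)\le N\le C_\eta\,dm\ln^2n$.

**Algorithm 1** (Sampling and reweighting)

1. Solve (4). Set $p\leftarrow e$ and $T\leftarrow\varnothing$.
2. Repeat $L$ times:
   - Draw $N$ indices independently from $p/e'p$ and add them to $T$.
   - Choose $w$ to minimize $\sup_{v\in V(T)}w'v$ subject to $0\le w\le p$ and $e'w=e'p/2$.
   - Set $p\leftarrow p-w$.
3. Return a distribution on $\{\xi^j:j\in T\}$ that minimizes $\Delta$.

Only the supports at the data points enter these problems. They range over the tuples in $\mathcal A^n$ with $\ell_i(\xi^j)\le\ell_j(\xi^j)$ for all $i,j$. Hence the problems in Steps 2 and 3 are convex-concave saddle-point problems of polynomial size.

*Proof of Theorem 3.* In a given round, let $\bar p=p/e'p$ and let $\hat p$ be the empirical distribution of the new sample. By Hoeffding's inequality, $\bar p(R)\le\hat p(R)+1/4$ for all $R\in\mathcal R$, except with probability $|\mathcal R|\exp(-N/8)$. With probability at least $1/2$ this holds in every round, which we now assume.

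Let $v\in V(T)$ arise from $(f,h)$, and take $R$ from Lemma 4. With expectations over $R$ only,

$$0.97\,\bar p(\{j:v_j>0\})\le\mathbb E\,\bar p(R)\le\mathbb E\,\hat p(R)+\tfrac14\le0.28.$$

Thus $v\le0$ on at least half of the $p$-weight, so some feasible $w$ has $w'v\le0$. The set $V(T)$ is convex, and the feasible set of $w$ is convex and compact. By the minimax theorem, the chosen $w$ satisfies $w'v\le0$ for all $v\in V(T)$ simultaneously.

At termination $e'p\le\epsilon$. The sum $\bar w=e-p$ of the chosen vectors therefore lies in $[1-\epsilon,1]^n$. Suppose $h\le f$ on the final set $T$. Replacing $h$ by $\max\{f,h\}$ preserves this condition and does not decrease $\mathbb Ph$, so assume $h\ge f$ everywhere. Summing over the rounds and using (10),

$$(1-\epsilon)\,e'(h-f)\le\bar w'(h-f)\le\bar w'\Phi(f,h)\le(2+3\epsilon)n\theta.$$

Hence $\mathbb P(h-f)\le(2+\eta)\theta$. Since $\mathcal F$ is closed under adding constants,

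$$\mathbb P(h-f)-\max_{j\in T}(h_j-f_j)\le(2+\eta)\theta\qquad\forall f,h\in\mathcal F.$$

By the minimax theorem, the supremum of the left side equals the minimum of $\Delta$ over distributions on $T$. Finally, $|T|\le LN$. □

### 4.3. A dimension-free bound

**Theorem 4.** *For $n\ge2$ and $m\ge1$, the data can be partitioned into at most $Cm\ln^3n$ clusters whose centroid distribution satisfies $\Delta(\mathbb Q)\le C\ln^3n\cdot\theta(m)$.*

For a cluster $S$ with mean $\zeta$, let $J(S,f)=\sum_{j\in S}(f(\xi^j)-f(\zeta))$. For every affine $\ell\le f$,

$$0\le J(S,f)\le\sum_{j\in S}(f-\ell)(\xi^j).\tag{13}$$

We first cluster half of the points.

**Lemma 5.** *For any data set with $n\ge1$, there are at most $\lceil m\ln2n\rceil$ disjoint clusters, covering at least $n/2$ points, such that $\sum_SJ(S,f)\le C\ln^2(2n)\,n\theta(m)$ for all $f\in\mathcal F$.*

*Proof.* Let $X_0,X_1,\dots$ be the stationary Markov chain with transition matrix $G=K'$ and uniform $X_0$. Write $G^t_x$ for row $x$ of $G^t$, and let $E_t\in[0,\ln n]$ be the average entropy of the rows of $G^t$.

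Since $G^{t+s}_{X_0}=\mathbb E[G^t_{X_s}|X_0]$, the expected relative entropy of $G^t_{X_s}$ with respect to $G^{t+s}_{X_0}$ is $E_{t+s}-E_t$. Pinsker's and Jensen's inequalities give

$$\mathbb E\|G^t_{X_s}-G^{t+s}_{X_0}\|_1\le\sqrt{2(E_{t+s}-E_t)}.$$

Let $b=\lceil512\ln2n\rceil$. By telescoping, for each $s\ge1$ the right side is at most $1/16$ for some $t\in\{s,2s,\dots,bs\}$. Apply this with $s=1$ to obtain $t\le b$, and then with $s=t$ to obtain $\tau\le b^2$. Define

$$a(j,i)=\|G_i^t-G_j^{t+1}\|_1+\sum_w(G^t)_{iw}\|G_w^\tau-G_i^{t+\tau}\|_1.$$

Then $\mathbb E\,a(X_0,X_1)\le1/8$, so $\Pr(a(X_0,X_1)>1/2)\le1/4$. By Lemma 3, some realization of $\sigma$ has $a(j,\sigma(j))\le1/2$ for at least $n/2$ indices $j$. Group these indices into clusters $S_i$ according to the value $i=\sigma(j)$.

Fix a nonempty $S_i$, and put $\mu=G_i^t$, $\pi=G_i^{t+\tau}$ and $r=t+1+\tau$. For $j\in S_i$, the entrywise minimum $\mu^j$ of $\mu$ and $G_j^{t+1}$ has mass at least $3/4$. Therefore

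$$(G^r)_{jx}\ge\sum_w\mu^j_w(G^\tau)_{wx}\ge\tfrac34\pi_x-\sum_w\mu_w\big|(G^\tau)_{wx}-\pi_x\big|.$$

The last expression does not depend on $j$, and its sum over $x$ is at least $1/4$. So the numbers $\omega_x=\min_{j\in S_i}(K^r)_{xj}$ sum to at least $1/4$. By (13),

$$\tfrac14J(S_i,f)\le\sum_x\omega_x\sum_{j\in S_i}(f-\ell_x^f)(\xi^j)\le\sum_{j\in S_i}\sum_x(K^r)_{xj}(f-\ell_x^f)(\xi^j).$$

Sum over $i$ and apply (8), noting that $r\le3b^2$. □

*Proof of Theorem 4.* Let $k=\lceil m\ln2n\rceil$. For nonempty $X\subseteq[n]$, let $\theta_X$ be the barycentric bound of the points in $X$. We claim that

$$|X|\,\theta_X(k)\le2n\theta(m).\tag{14}$$

Take $(\ell_i)_{i\in X}$ from Lemma 2 for these points and budget $k$. Let $f=\max_{i\in X}\ell_i$, and choose its supports at all $n$ data points from among the $\ell_i$. By (9), some map $\iota:[n]\to X$ with at most $k$ values satisfies $\sum_j(f-\ell_{\iota(j)})(\xi^j)\le2n\theta(m)$. Applying (5) to the assignment matrix of $\iota$ on $X$ gives

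$$|X|\,\theta_X(k)\le\sum_{j\in X}(\ell_j-\ell_{\iota(j)})(\xi^j)\le\sum_{j\in X}(f-\ell_{\iota(j)})(\xi^j),$$

which proves (14).

Now apply Lemma 5 with budget $k$ to the points not yet clustered, and repeat. There are at most $1+\log_2n$ rounds. Each adds at most $\lceil k\ln2n\rceil$ clusters and, by (14), at most $C\ln^2(2n)\,n\theta(m)$ to $\sum_SJ(S,f)$. The result follows from $n\Delta(\mathbb Q)=\sup_f\sum_SJ(S,f)$. □

### 4.4. Performance bound

**Corollary 1.** *Both inequalities in (3) hold for every norm, every data set with $n\ge2$, every integer $m\ge1$ and every $\eta\in(0,1]$.*

*Proof.* Theorem 2 with $s=6m/\eta$ gives $\theta(s)\le\rho_{\rm dep}(m)/(1-\eta/6)$. Apply Lemma 1(a) and Theorem 3 with budget $s$ and accuracy $\eta/2$, and note that $(2+\eta/2)/(1-\eta/6)\le2+\eta$. For the second inequality, use $s=2m$ and Theorem 4. □

## 5. Examples

In this section, we show that some loss in (3) is necessary, and then examine Wasserstein reduction.

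### 5.1. A data set on which problem information helps

**Theorem 5.** *For all integers $k\ge4$ and $r\ge1$, there exist a data set with $\exp(k)\le n=d\le(kr)^{Ck}$, a polyhedral norm and a budget $m$ such that*

$$\rho_{\rm dep}(m)\le6/k\qquad\text{and}\qquad\rho_{\rm ag}(rm)\ge1/2.$$

For a fixed integer $\alpha\ge1$, take $r=k^{2\alpha}$ and $k$ large. Then $r\ge\ln^\alpha n$, and the two regrets differ by a factor $\Omega_\alpha(\ln n/\ln\ln n)$. Keeping $k$ fixed instead shows that any constant-factor bound for general norms needs a positive power of $d$ in the budget.

*Proof.* **Step 1: a layered graph.** Let $a=1280k^4r$, $D=16k^3a$ and $N=a^{C_0k}$, where the integer $C_0$ is a large absolute constant. Take layers $V_0,\dots,V_{k-1}$ of $N$ vertices each, so that $n=kN$. Split $V_s$ into $a^s$ equal *classes*, labeled by the words in $[a]^s$.

For each letter $\gamma\in[a]$, every vertex outside the last layer sends out $D$ arcs, called $\gamma$-arcs. Their heads are independent and uniform in the class obtained by appending $\gamma$ to the vertex's label. With positive probability, the following hold.

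- (i) If $U$ is a class outside $V_0$ and $B\subseteq U$ has $|B|\le|U|/(2k)$, then at most $|U|/(4k)$ vertices send more than $D/k$ arcs into $B$.
- (ii) The set $Y$ of vertices on undirected cycles of length at most $4k$ has size at most $Na^{-k}/(8k)$. Parallel arcs count as a cycle.
- (iii) The distribution of the head of a uniformly chosen arc is within $\ell_1$ distance $1/k$ of the uniform distribution outside $V_0$.

For (i), the parent class of $U$ has $a|U|$ vertices. Hoeffding's inequality and a union bound over subsets of both classes bound the failure probability by

$$2^{(a+1)|U|}\exp\big(-D|U|/(8k^3)\big)\le\exp(-a|U|/2).$$

There are at most $a^k$ classes, each of size at least $Na^{-k}$.

For (ii), a cycle of length $l$ has at most $a^k(a+1)^l$ possible sequences of classes. A step into a class $U$ has $|U|$ choices of vertex and $D$ choices of arc, and that arc has the required head with probability at most $a/|U|$. The expected number of such cycles is thus at most $a^k((a+1)aD)^l$. Hence $\mathbb E|Y|\le a^{Ck}$, independently of $N$.

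For (iii), each in-degree outside $V_0$ is binomial with mean $aD$, so the expected distance is at most $(aD)^{-1/2}$. Using Markov's inequality for (ii) and (iii), each property fails with probability below $1/4$ when $C_0$ is large.

**Step 2: the data and the norm.** For $u\in\mathbb R^n$, let $A_\gamma u(x)$ be the average of $u$ over the heads of the $\gamma$-arcs of $x$. Define

$$\mathcal U=\{u\in[-1,1]^n:\ |u(x)-A_\gamma u(x)|\le1/k\ \ \forall\gamma,\ \forall x\notin V_{k-1}\}.$$

This symmetric polytope has the origin in its interior, so $\|\xi\|=\max_{u\in\mathcal U}u'\xi$ is a norm. Let $\xi^x$ be the standard basis vector indexed by $x$, and let $m=(k-1)N/a$.

**Step 3: a problem-dependent reduction.** Let $\mathbb Q_\gamma\in\mathcal P_m$ be the distribution of the head of a uniformly chosen $\gamma$-arc. After adding a constant, any function in $\mathcal F$ is bounded by one in absolute value on the data.

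For $x\notin V_{k-1}$, the point $\xi^x$ is within distance $1/k$ of the mean of its $\gamma$-heads. Thus $h(\xi^x)\le A_\gamma h(x)+1/k$ for all $h\in\mathcal F$. Removing one layer and renormalizing changes $\mathbb P$ by $2/k$ in $\ell_1$. Therefore

$$\mathbb Ph\le\mathbb Q_\gamma h+3/k\qquad\forall h\in\mathcal F,\ \forall\gamma.$$

Given a problem, let $f$ be the cost of a decision optimal under $\mathbb P$. By (iii), the average of the $\mathbb Q_\gamma$ is within $3/k$ of $\mathbb P$ in $\ell_1$. So some $\gamma$ has $\mathbb Q_\gamma f\le\mathbb Pf+3/k$. If $h$ is the cost of a decision optimal under this $\mathbb Q_\gamma$, then $\mathbb Ph\le\mathbb Q_\gamma f+3/k\le\mathbb Pf+6/k$. This proves the first bound.

**Step 4: marking vertices.** By Lemma 1, it remains to show $\Delta(\mathbb Q)\ge1/2$ for a centroid distribution with at most $rm$ scenarios. Here the scenarios are the probability vectors $\nu_t$ themselves.

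For a vertex set $W$, let $\Gamma(x,W)$ consist of the vertices reachable from $x$ by directed paths that avoid $Y\cup W$. It contains $x$, unless $x\in Y\cup W$, in which case it is empty. These paths form a tree, by the definition of $Y$.

For each $t$, build a set $W_t$ by processing the layers from last to first. Add $x\in V_{k-j}$ if, for the current $W_t$, we have $\nu_t(\Gamma(x,W_t))>j/(4k)$. At the end,

$$\nu_t(\Gamma(x,W_t))\le1/4\qquad\forall x.\tag{15}$$

We claim that $|W_t|\le20k^2$. Fewer than $4k$ vertices have $\nu_t(\{x\})>1/(4k)$. Any other added vertex $x\in V_{k-j}$ has $j\ge2$. Just before it is added, its tree splits into $\{x\}$ and the subtrees of its children, each of mass at most $(j-1)/(4k)$. The total mass exceeds $j/(4k)$, so two independent draws from $\nu_t$ land in two different parts with probability at least $(4k)^{-2}$.

In that event, the draws are joined by an undirected path of length at most $2k$ that avoids $Y$ and whose earliest layer contains only $x$. Two vertices have at most one connecting path of this length outside $Y$. The events for different $x$ are therefore disjoint, and $|W_t|\le4k+16k^2\le20k^2$.

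**Step 5: a convex function with a large gap.** Let $W=\bigcup_tW_t$, so that $|W|\le20k^2rn/a$. Call a class $U$ *heavy* if $|W\cap U|>|U|/(8k)$. Let $E$ be the union of the classes whose label has a heavy label as a prefix. The extensions of a class have the same total size in each later layer. Hence

$$|E|\le k\cdot8k|W|\le n/8.$$

Initialize $B$ as the union of $Y$ and the vertices of $W$ outside heavy classes. By (ii), its density in each class is at most $1/(4k)$. Processing the layers from last to first, add every vertex that sends more than $D/k$ arcs with the same letter into $B$. By (i) and induction, this adds density at most $1/(4k)$ to each class. The final density is at most $1/(2k)$.

Let $u_x$ be the indicator of $\Gamma(x,B)$. A vertex in this set sends at most $D/k$ arcs of each letter out of it. A vertex outside it sends at most one arc into it, since two arcs would create a short cycle through a vertex not in $Y$. Thus $u_x\in\mathcal U$, and $h(\xi)=\max_xu_x'\xi$ belongs to $\mathcal F$.

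On the data $h\ge0$, and $h(\xi^x)=1$ for $x\notin B$. Therefore $\mathbb Ph\ge1-1/(2k)\ge7/8$.

On the other hand, a directed path that avoids $B$ and ends outside $E$ meets no heavy class, and so avoids $W$. Hence $\Gamma(x,B)\subseteq\Gamma(x,W_t)\cup E$. By (15), $h(\nu_t)\le1/4+\nu_t(E)$. Averaging over $t$ gives $\mathbb Qh\le1/4+|E|/n\le3/8$, and so $\Delta(\mathbb Q)\ge1/2$. □

### 5.2. Wasserstein scenario reduction

**Proposition 1.** *For every even $m\ge2$, there are $n=2m$ points in the Euclidean plane with $\rho_{\rm ag}(m)\le2/m^2$ for which the optimal type-2 Wasserstein reduction to $m$ scenarios has worst-case regret at least $1/(8m)$.*

*Proof.* Take the points $(t/(2m),\pm1/(8m))$ for $t\in[m]$. Wasserstein reduction returns the cluster means of a partition that minimizes the within-cluster sum of squares (Rujeerapaiboon et al. 2022, Theorem 1). A cluster of size $s$ costs at least $(s-1)/(32m^2)$, with equality only for singletons and vertical pairs. The optimal partition therefore consists of the vertical pairs. The function $h(\xi)=|\xi_2|$ gives $\Delta\ge1/(8m)$.

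Now pair consecutive points within each row instead. Each pair has probability $1/m$ and length $1/(2m)$. Its contribution to $\mathbb Ph-\mathbb Qh$ is at most $1/(2m^2)$ times the increase in the slope of $h$ along it. These increases sum to at most two in each row, so $\Delta\le2/m^2$. □

### 5.3. Observations and Discussion

1. The constant 2 in Theorem 3 cannot be lowered when scenarios must be data points. Take $n$ Euclidean unit vectors with pairwise inner products at most $\epsilon$, in dimension $O(\epsilon^{-2}\ln n)$. Then $\theta(1)\le1$. For $\mathbb Q$ supported on a proper subset $T$, the functions $f(\xi)=\max_{i\in T}\xi'\xi^i$ and $h(\xi)=\max_{i\notin T}\xi'\xi^i$ give $\Delta(\mathbb Q)\ge2-2\epsilon-3|T|/n$.

2. The lower bounds have no hidden constants and can be computed from the data. The constants in the upper bounds are large, and these bounds are informative only when the budget is below $n$. We make no claim about empirical performance.

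3. Theorem 5 uses a specially constructed norm. We do not know whether the factor $d$ in Theorem 3 can be removed for the Euclidean norm, and we have not determined the optimal powers of $\ln n$.

## 6. Conclusion

We compared problem-dependent and cost-agnostic scenario reduction on an arbitrary fixed data set, in the worst case over costs that are convex and Lipschitz in the uncertainty. One convex relaxation governs both, up to polylogarithmic factors in budget and regret, and for general norms a nearly logarithmic gap between them does occur. Any larger improvement in the guarantees of problem-dependent reduction must therefore rely on further structure, such as a small number of first-stage decisions.

## References

Benjamini I, Duminil-Copin H, Kozma G, Yadin A (2015) Disorder, entropy and harmonic functions. *Annals of Probability* 43(5):2332–2373.

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71(4):1343–1361.

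Bonito A, Cohen A, Dahmen W, DeVore R, Petrova G, Siegel JW (2026) Sampling and reconstruction of convex functions. arXiv:2606.04190.

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Mathematical Programming* 95(3):493–511.

Esser E, Möller M, Osher S, Sapiro G, Xin J (2012) A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. *IEEE Transactions on Image Processing* 21(7):3239–3252.

Gozlan N, Roberto C, Samson PM, Tetali P (2017) Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis* 273(11):3327–3405.

Henrion R, Römisch W (2022) Problem-based optimal scenario generation and reduction in stochastic programming. *Mathematical Programming* 191:183–205.

Lin JH, Vitter JS (1992) ε-approximations with minimum packing constraint violation. *Proc. 24th ACM Symposium on Theory of Computing*, 771–782.

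Maurey B (1974) Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.

Peyrousset N, Tran B (2026) Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming* 191:207–242.

Werner Y, Morales JM, Pineda S, Roald L, Wogrin S (2026) Scenario reduction for two-stage stochastic mixed-integer programs. arXiv:2607.11593.

Young NE (2000) K-medians, facility location, and the Chernoff–Wald bound. *Proc. 11th ACM-SIAM Symposium on Discrete Algorithms*, 86–95.
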